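# A Short Proof of the General Theory of Decorrelated Score Tests for Sparse High Dimensional Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the general theorem of Ning and Liu on the decorrelated score test. It describes the test statistic under the null hypothesis and three regimes of alternatives, uniformly over a high dimensional nuisance parameter. We show that all of these limits follow from one finite sample inequality. The proof consists of two deterministic bounds and one elementary lemma on ratios, and it uses no truncation, subsequences or Slutsky type theorem. The assumptions are the original ones, with a weaker rate condition under alternatives. We also deduce the asymptotic normality of the one-step estimator, and show by an example that one of its original conditions needs a small repair.

## 1 Introduction

Suppose that $U_1,\dots,U_n$ is a random sample from a model indexed by $\beta=(\theta,\gamma)\in\mathbb R^d$, where $d$ may far exceed $n$ and only the scalar $\theta$ is of interest. Given the negative log-likelihood $\ell$ and a penalty $P_\lambda$, one usually starts from

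$$\widehat\beta=(\widehat\theta,\widehat\gamma)=\operatorname*{argmin}_\beta\ \{\ell(\beta)+P_\lambda(\beta)\}.\tag{1.1}$$

The bias of $\widehat\gamma$ is generally too large for Rao's score test. Ning and Liu (2014), hereafter NL, remove its effect by subtracting from the score for $\theta$ an estimated projection onto the nuisance scores.

Their main result is a general limit theorem for the resulting statistic $\widehat U_n$. It comes in four stages: known variance (Theorem 3.5), estimated variance (Corollary 3.7), uniformity under the null hypothesis (Theorem 3.14), and uniformity under local alternatives (Theorem 3.22). We prove all four. Numbered references to NL are to the arXiv text, and we make no claims about the journal version.

The original proof first finds the limit of the unstudentized statistic, in separate lemmas for the null and the alternatives. It then transfers each limit to $\widehat U_n$ by a truncation, a Gaussian tail bound and a tuned auxiliary sequence. Distant alternatives need an additional argument at both stages.

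We avoid the intermediate limits by solving the inequality $\widehat U_n\le t$ for the standardized score at the true parameter. Every error then appears in the threshold. In particular, the error of the variance estimator multiplies the number $t$ instead of a random variable, so there is nothing to truncate. A single comparison of distribution functions gives

$$\big|\mathbb P_{\beta^*}(\widehat U_n\le t)-\Phi(t+\mu_n)\big|\le\Delta_n+\mathbb P_{\beta^*}(\bar{\mathcal F})+4\varepsilon_n\big(1+(|t|\wedge|\mu_n|)\big).\tag{1.2}$$

Here $\mu_n$ is the noncentrality parameter, $\Delta_n$ is the error in the assumed central limit theorem, $\mathcal F$ is the event on which the assumed error bounds hold, and $\varepsilon_n$ is an explicit remainder. The bound tends to zero whenever either $\mu_n$ or $t$ stays bounded. Bounded $\mu_n$ covers the null and nearby alternatives, and bounded $t$ covers distant alternatives.

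The simplification lies in this probabilistic step, which takes up most of the original proof. The two deterministic bounds are those of NL, condensed and derived once. For their Theorem 3.5 in isolation, whose proof is already a few lines, we claim no essential gain.

### 1.1 Related Works

Projecting out nuisance scores goes back to Neyman (1959). Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) developed related corrections of the Lasso. Neykov et al. (2018) extended the projection approach to estimating equations.

The shortest alternative route that we know combines the expansion in NL with general results on weak convergence. Chernozhukov et al. (2015, Proposition 1) obtain uniform validity under the null by arguing along arbitrary sequences of distributions. Shah and Peters (2020, supplementary Lemma 20) and Bengs and Holzmann (2019, Theorem 6.3) give uniform versions of Slutsky's theorem. Under the null this route is also short, once those tools are granted. Under alternatives, $\mu_n$ may oscillate or diverge, so one must also recenter or extract subsequences, and treat divergence separately. In contrast, (1.2) is proved directly for all $\mu_n$ at once.

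Zheng and Raskutti (2019) give convergence rates for a multivariate decorrelated score test in autoregressive models, with a separate bound for each regime. Our lemma is a noncentral variant of a classical device for ratios, due to Michel and Pfanzagl (1971); see also Chang and Rao (1989). What we add to that device is the factor $|t|\wedge|\mu_n|$, which merges the regimes, and a numerator error that may grow with $\mu_n$. The practice of deriving limit theorems from deterministic inequalities is advocated by Kuchibhotla (2018).

### 1.2 Organization of the Paper

Section 2 recalls the statistics. Section 3 proves the main theorem and then treats the one-step estimator. Section 4 discusses the scope of the argument, and Appendix A contains a counterexample.

### 1.3 Notations

We write $\|\cdot\|_q$ for the $L_q$ norm of a vector, $\|\cdot\|_0$ for its number of nonzero entries, and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. The first coordinate vector is $\mathbf e_1$, and $[a,b]$ is the segment joining $a$ and $b$. The symbols $\wedge$, $\vee$ and $\rightsquigarrow$ denote minimum, maximum and weak convergence. The complement of an event $\mathcal F$ is $\bar{\mathcal F}$, and $\Phi$ is the standard normal distribution function.

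## 2 Decorrelated Score Function for High Dimensional Models

### 2.1 Modeling Framework

Let $\beta^*=(\theta^*,\gamma^*)$ be the true parameter. The averaged negative log-likelihood $\ell$ is taken to be twice differentiable on an open convex set containing the points at which it is evaluated. Let $\mathbf I^*=\mathbb E_{\beta^*}\nabla^2\ell(\beta^*)$, and define

$$\mathbf w^*=\mathbf I_{\gamma\gamma}^{*-1}\mathbf I^*_{\gamma\theta},\qquad \mathbf v^*=(1,-\mathbf w^{*T})^T,\qquad S(\beta)=\mathbf v^{*T}\nabla\ell(\beta),\qquad I^*_{\theta|\gamma}=\mathbf v^{*T}\mathbf I^*\mathbf e_1.$$

Since $\mathbf v^{*T}\mathbf I^*=I^*_{\theta|\gamma}\mathbf e_1^T$, we also have $I^*_{\theta|\gamma}=\mathbf v^{*T}\mathbf I^*\mathbf v^*$. We abbreviate $\sigma=I_{\theta|\gamma}^{*1/2}$.

### 2.2 Score Statistic and One-Step Estimator

NL take $\widehat\beta$ from (1.1). They estimate $\mathbf w^*$ by a vector $\widehat{\mathbf w}$ of least $L_1$ norm satisfying $\|\nabla^2_{\theta\gamma}\ell(\widehat\beta)-\widehat{\mathbf w}^T\nabla^2_{\gamma\gamma}\ell(\widehat\beta)\|_\infty\le\lambda'$. The results of Section 3 allow any estimators. Put

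$$\widehat{\mathbf v}=(1,-\widehat{\mathbf w}^T)^T,\qquad \widehat S(\beta)=\widehat{\mathbf v}^T\nabla\ell(\beta),\qquad \widehat I_{\theta|\gamma}=\widehat{\mathbf v}^T\nabla^2\ell(\widehat\beta)\mathbf e_1.$$

Derivatives of $\widehat S$ are taken with $\widehat{\mathbf w}$ fixed, so that $\nabla_\gamma\widehat S=\nabla^2_{\theta\gamma}\ell-\widehat{\mathbf w}^T\nabla^2_{\gamma\gamma}\ell$.

For testing $H_0:\theta^*=\theta_0$, the score statistics with known and estimated variance are

$$U_n=\sqrt n\,\widehat S(\theta_0,\widehat\gamma)/\sigma,\qquad \widehat U_n=\sqrt n\,\widehat S(\theta_0,\widehat\gamma)/\widehat I_{\theta|\gamma}^{1/2}.$$

The one-step estimator is $\widetilde\theta=\widehat\theta-\widehat S(\widehat\beta)/\widehat I_{\theta|\gamma}$. When $\widehat I_{\theta|\gamma}\le0$, the statistics involving it may be defined arbitrarily.

## 3 A Unified Proof for Tests and Confidence Regions

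### 3.1 Uniform Weak Convergence of Score Test under Null and Alternative Hypotheses

Let $\Omega_n$ be any set of possible true parameters. All limits are uniform over $\beta^*\in\Omega_n$, and "with high probability" means with probability tending to one in this sense. Let $\eta_1,\dots,\eta_6$ be nonnegative deterministic sequences, the first five of which tend to zero. The following conditions are those of NL, with their unspecified constants absorbed into the $\eta_j$.

**Assumption 3.1** (Estimation Error, Noise and Stability). With high probability,

$$\|\widehat\gamma-\gamma^*\|_1\le\eta_1,\qquad \|\widehat{\mathbf w}-\mathbf w^*\|_1\le\eta_2,$$

$$\|\nabla_\gamma\ell(\theta_0,\gamma^*)\|_\infty\le\eta_3,\qquad \sup_{\gamma\in[\gamma^*,\widehat\gamma]}\|\nabla_\gamma\widehat S(\theta_0,\gamma)\|_\infty\le\eta_4.$$

**Assumption 3.2** (Hessian Matrix). With high probability, $\|\nabla^2\ell(\widehat\beta)-\mathbf I^*\|_{\max}\le\eta_5$.

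**Assumption 3.3** (Local Approximation). With high probability,

$$\sqrt n\,\big|S(\beta^*)-S(\theta_0,\gamma^*)-(\theta^*-\theta_0)I^*_{\theta|\gamma}\big|\le\eta_6.$$

**Assumption 3.4** (CLT). There is a constant $C'>0$ such that $I^*_{\theta|\gamma}\ge C'$, and $Z_n=\sqrt n\,S(\beta^*)/\sigma$ satisfies

$$\Delta_n:=\sup_{x\in\mathbb R}\big|\mathbb P_{\beta^*}(Z_n\le x)-\Phi(x)\big|\to0.$$

Under the null hypothesis, Assumption 3.3 holds automatically with $\eta_6=0$. The other rates enter only through

$$\rho_n=\sqrt n\,(\eta_1\eta_4+\eta_2\eta_3),\qquad \delta_n=(\|\mathbf v^*\|_1+\eta_2)\,\eta_5+\eta_2\|\mathbf I^*_{\gamma\theta}\|_\infty.$$

We can now state the theorem of Ning and Liu.

**Theorem 3.5.** Under Assumption 3.1, with high probability,

$$\sqrt n\,\big|\widehat S(\theta_0,\widehat\gamma)-S(\theta_0,\gamma^*)\big|\le\rho_n.\tag{3.1}$$

Suppose further that Assumptions 3.2–3.4 hold and that

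$$\rho_n+\eta_6=o\big(1+\sqrt n\,|\theta^*-\theta_0|\big),\qquad \delta_n=o(1).\tag{3.2}$$

(i) If $\theta^*=\theta_0$ throughout $\Omega_n$, then

$$\sup_{\beta^*\in\Omega_n}\sup_{t\in\mathbb R}\big|\mathbb P_{\beta^*}(\widehat U_n\le t)-\Phi(t)\big|\to0.\tag{3.3}$$

(ii) If $\theta^*=\theta_0+\widetilde Cn^{-\phi}$ and $I^*_{\theta|\gamma}\le C''$ throughout $\Omega_n$, for constants $\widetilde C$, $C''$ and $\phi>0$, then

$$\sup_{\beta^*\in\Omega_n}\sup_{t\in\mathbb R}\big|\mathbb P_{\beta^*}(\widehat U_n\le t)-\Phi(t)\big|\to0\quad\text{if }\phi>1/2,\tag{3.4}$$

$$\sup_{\beta^*\in\Omega_n}\sup_{t\in\mathbb R}\big|\mathbb P_{\beta^*}(\widehat U_n\le t)-\Phi(t+\widetilde C\sigma)\big|\to0\quad\text{if }\phi=1/2,\tag{3.5}$$

$$\sup_{\beta^*\in\Omega_n}\mathbb P_{\beta^*}(|\widehat U_n|\le t)\to0\quad\text{for each }t,\text{ if }\phi<1/2\text{ and }\widetilde C\ne0.\tag{3.6}$$

The same conclusions hold for $U_n$, without Assumption 3.2 or the condition on $\delta_n$.

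The proof rests on the following lemma.

**Lemma 3.6.** Let $W,Z,r,s$ be random variables, let $\mu\in\mathbb R$ and $\varepsilon\ge0$, and put $\Delta=\sup_x|\mathbb P(Z\le x)-\Phi(x)|$. Suppose that, on an event $\mathcal F$,

$$sW=Z-\mu+r,\qquad |r|\le\varepsilon(1+|\mu|),\qquad |s-1|\le\varepsilon.$$

Then, for every $t\in\mathbb R$,

$$\big|\mathbb P(W\le t)-\Phi(t+\mu)\big|\le\Delta+\mathbb P(\bar{\mathcal F})+4\varepsilon\big(1+(|t|\wedge|\mu|)\big).$$

*Proof of Lemma 3.6.* Put $x=t+\mu$, $m=|t|\wedge|\mu|$ and $a=2\varepsilon(1+m)$. The claim is trivial if $a>1/2$, so let $a\le1/2$. On $\mathcal F$ we then have $s>0$, and $W\le t$ is equivalent to $Z\le x+(s-1)t-r$. Since $|t|+|\mu|\le|x|+2m$,

$$|(s-1)t-r|\le\varepsilon(1+|t|+|\mu|)\le a(1+|x|)=:h.$$

Therefore

$$\Phi(x-h)-\Delta-\mathbb P(\bar{\mathcal F})\le\mathbb P(W\le t)\le\Phi(x+h)+\Delta+\mathbb P(\bar{\mathcal F}).$$

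For every $y$ we have $(1+|y|)\Phi'(y)\le e^{|y|-y^2/2}/\sqrt{2\pi}\le1$. If $|y-x|\le h$, then also $1+|y|\ge(1+|x|)/2$. Hence $|\Phi(x\pm h)-\Phi(x)|\le2h/(1+|x|)=2a$. $\square$

*Proof of Theorem 3.5.* On the event in Assumption 3.1, the mean value theorem and Hölder's inequality give

$$\big|\widehat S(\theta_0,\widehat\gamma)-S(\theta_0,\gamma^*)\big|\le\big|\widehat S(\theta_0,\widehat\gamma)-\widehat S(\theta_0,\gamma^*)\big|+\big|(\widehat{\mathbf w}-\mathbf w^*)^T\nabla_\gamma\ell(\theta_0,\gamma^*)\big|\le\eta_1\eta_4+\eta_2\eta_3,$$

which is (3.1). Let $\mathcal F$ be the intersection of the events in Assumptions 3.1–3.3. On $\mathcal F$, the same splitting gives

$$\big|\widehat I_{\theta|\gamma}-\sigma^2\big|\le\big|\widehat{\mathbf v}^T\{\nabla^2\ell(\widehat\beta)-\mathbf I^*\}\mathbf e_1\big|+\big|(\widehat{\mathbf w}-\mathbf w^*)^T\mathbf I^*_{\gamma\theta}\big|\le\delta_n.\tag{3.7}$$

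Define

$$\mu_n=\sqrt n\,\sigma(\theta^*-\theta_0),\qquad \varepsilon_n=\frac{\rho_n+\eta_6}{\sigma(1+|\mu_n|)}\vee\frac{\delta_n}{\sigma^2}.$$

We claim that (1.2) holds for every $n$, $\beta^*$ and $t$. This is trivial if $\varepsilon_n\ge1$. Otherwise, on $\mathcal F$, (3.7) shows that $s=\widehat I_{\theta|\gamma}^{1/2}/\sigma$ is positive and that $|s-1|\le|s^2-1|\le\varepsilon_n$. By (3.1) and Assumption 3.3,

$$s\widehat U_n=U_n=Z_n-\mu_n+r,\qquad\text{where}\quad |r|\le(\rho_n+\eta_6)/\sigma\le\varepsilon_n(1+|\mu_n|).$$

Lemma 3.6 now gives (1.2).

By the assumptions and (3.2), the quantities $\Delta_n$, $\mathbb P_{\beta^*}(\bar{\mathcal F})$ and $\varepsilon_n$ tend to zero, so it remains to substitute $\mu_n$. In (3.3), (3.4) and (3.5) we have, respectively, $\mu_n=0$, $\mu_n\to0$ and $\mu_n=\widetilde C\sigma$. Each is bounded and $\Phi$ is Lipschitz, so these three limits follow. In (3.6) we have $|\mu_n|\to\infty$. For any fixed $T>|t|$, applying (1.2) at $\pm T$ gives

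$$\mathbb P_{\beta^*}(|\widehat U_n|\le t)\le\Phi(\mu_n+T)-\Phi(\mu_n-T)+o(1)\to0.$$

For $U_n$, take $s=1$ and omit Assumption 3.2, (3.7) and $\delta_n$. $\square$

**Remark 3.7.** To recover the statements in NL, set $\theta_0=0$, $\Omega_0=\{(0,\gamma):\|\gamma\|_0\le s^*\}$ and $\Omega_1=\{(\widetilde Cn^{-\phi},\gamma):\|\gamma\|_0\le s^*\}$. The four middle columns below list their assumptions that supply each of ours.

| Result in NL | Parameter set | Our 3.1 | Our 3.2 | Our 3.3 | Our 3.4 | Conclusion here |
|---|---|---|---|---|---|---|
| Theorem 3.5 | $\{(0,\gamma^*)\}$ | 3.1–3.3 | not needed | automatic | 3.4 | (3.1), and (3.3) for $U_n$ |
| Corollary 3.7 | $\{(0,\gamma^*)\}$ | 3.1–3.3 | 3.6 | automatic | 3.4 | (3.3) |
| Theorem 3.14 | $\Omega_0$ | 3.9–3.11 | 3.13 | automatic | 3.12 | (3.3) |
| Theorem 3.22 | $\Omega_1$ | 3.17–3.19 | 3.21 | 3.16 | 3.20 | (3.4)–(3.6) |

NL require $\rho_n$, $\eta_6$, $\|\mathbf w^*\|_1\eta_5$ and $\eta_2\|\mathbf I^*_{\gamma\theta}\|_\infty$ to vanish wherever they occur, which implies the relevant parts of (3.2). In the first two rows they state the CLT as $Z_n\rightsquigarrow N(0,1)$. This is equivalent to $\Delta_n\to0$ by Pólya's theorem: distribution functions that converge weakly to a continuous distribution function converge uniformly (van der Vaart, 1998, Lemma 2.11).

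**Remark 3.8.** The factor $|t|\wedge|\mu|$ cannot be dropped from Lemma 3.6. For $Z\sim N(0,1)$, $r=0$, $s=1+\varepsilon$ and $t=-\mu$, the error is $|\Phi(\varepsilon\mu)-1/2|$, which is of order $1\wedge(\varepsilon|\mu|)$.

**Remark 3.9.** For $\phi<1/2$ and $\widetilde C\ne0$, condition (3.2) is weaker than the original one, because the remainder need only be small relative to the signal. In the linear model, the rates in Appendix B of NL give

$$\rho_n=O\big(n^{-1/2}(s^*\vee s')\log d+\eta_2\,n^{1/2-\phi}\big),\qquad s'=\|\mathbf w^*\|_0.$$

Their Theorem 4.7 imposes $n^{-\phi}s'\sqrt{\log d}=o(1)$ to make the second term vanish. Under (3.2) it suffices that $\eta_2\to0$. Zheng and Raskutti (2019, Remark 3.4) observed that such an extra condition can be avoided in their autoregressive model.

### 3.2 Theoretical Results for Confidence Regions

We now take $\Omega_n=\{\beta^*\}$ and $\theta_0=\theta^*$. As in NL, the Hessian must be controlled along a segment.

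**Assumption 3.10** (Hessian Matrix along a Segment). With high probability,

$$\sup_{\theta\in[\theta^*,\widehat\theta]}\|\nabla^2\ell(\theta,\widehat\gamma)-\mathbf I^*\|_{\max}\le\eta_5.$$

**Theorem 3.11.** Suppose that Assumptions 3.1, 3.4 and 3.10 hold, that $\rho_n+\delta_n\to0$, and that

$$\sqrt n\,|\widehat\theta-\theta^*|\,(1+\|\mathbf w^*\|_1)\,\eta_5=o_{\mathbb P}(1).\tag{3.8}$$

Then

$$\sqrt n\,(\widetilde\theta-\theta^*)\widehat I_{\theta|\gamma}^{1/2}=\sqrt n\,(\widetilde\theta-\theta^*)\,\sigma+o_{\mathbb P}(1)=-Z_n+o_{\mathbb P}(1)\rightsquigarrow N(0,1).$$

*Proof of Theorem 3.11.* By (3.7), $\widehat I_{\theta|\gamma}/\sigma^2\to1$ in probability. When $\widehat I_{\theta|\gamma}>0$, the mean value theorem gives a point $\bar\theta\in[\theta^*,\widehat\theta]$ such that

$$\widehat I_{\theta|\gamma}(\widetilde\theta-\theta^*)+\widehat S(\theta^*,\widehat\gamma)=(\widehat\theta-\theta^*)\,\widehat{\mathbf v}^T\{\nabla^2\ell(\widehat\beta)-\nabla^2\ell(\bar\theta,\widehat\gamma)\}\mathbf e_1.$$

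With high probability the right side is at most $2|\widehat\theta-\theta^*|(\|\mathbf v^*\|_1+\eta_2)\eta_5$ in absolute value, which is $o_{\mathbb P}(n^{-1/2})$ by (3.8). Hence (3.1) yields

$$\sqrt n\,\widehat I_{\theta|\gamma}(\widetilde\theta-\theta^*)=-\sigma Z_n+o_{\mathbb P}(1).$$

Dividing by $\sigma\ge\sqrt{C'}$ and using $Z_n=O_{\mathbb P}(1)$ gives both expansions. $\square$

**Remark 3.12.** It follows that $\widetilde\theta\pm\Phi^{-1}(1-\alpha/2)(n\widehat I_{\theta|\gamma})^{-1/2}$ has asymptotic coverage $1-\alpha$. Theorem 3.31 of NL has $\|\mathbf w^*\|_1$ where (3.8) has $1+\|\mathbf w^*\|_1$. The two conditions are equivalent when $\|\mathbf w^*\|_1$ is bounded away from zero. The added term accounts for the variation of $\nabla^2_{\theta\theta}\ell$, and Appendix A shows that the statement is false without it. The results on testing are unaffected.

## 4 Discussion

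The size, local power and consistency of the decorrelated score test, together with their uniformity, all follow from (1.2). Since that inequality holds at every sample size, any quantitative form of Assumptions 3.1–3.4 gives a convergence rate for the test. We have not revisited the verification of these assumptions in particular models, or the extensions in Section 6 of NL.

## A A Counterexample for the One-Step Estimator

**Proposition A.1.** There is a correctly specified model, fitted as in Section 2.2, that satisfies every hypothesis of Theorem 3.31 of NL and in which $\sqrt n(\widetilde\theta-\theta^*)\to\infty$ in probability.

*Proof of Proposition A.1.* Let $d=n^2$, and let each observation be a pair $(Y,X)$, where $Y\sim\mathrm{Poisson}(e^\theta)$ and $X$ is an independent normal vector with mean $\gamma$ and identity covariance. Take $\theta^*=1$ and $\gamma^*=0$. Up to an additive constant,

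$$\ell(\theta,\gamma)=e^\theta-\theta\bar Y+\tfrac12\|\gamma-\bar X\|_2^2,$$

where $\bar Y$ and $\bar X$ are the sample means. The Hessian is $\operatorname{diag}(e^\theta,1,\dots,1)$. Thus $\mathbf I^*_{\gamma\theta}=\mathbf w^*=\widehat{\mathbf w}=0$ and $I^*_{\theta|\gamma}=e$.

Use the $L_1$ penalty with $\lambda=n^{-1/8}$. By Chebyshev's inequality and a union bound, the event

$$\{|\bar Y-e|\le n^{-1/4},\ \|\bar X\|_\infty\le n^{-1/4}\}$$

has probability at least $1-en^{-1/2}-2n^2e^{-\sqrt n/2}$. On this event, for large $n$, the solution of (1.1) is $\widehat\gamma=0$ and $\widehat\theta=\log(\bar Y-\lambda)$.

Assumptions 3.1 and 3.10 therefore hold with $\eta_1=\eta_2=\eta_4=1/n$, $\eta_3=n^{-1/4}$ and $\eta_5=2\lambda$, and $\rho_n\to0$. Assumption 3.4 is the classical CLT for $\bar Y$. The remaining rate conditions in NL contain the factor $\|\mathbf w^*\|_1$ or $\|\mathbf I^*_{\gamma\theta}\|_\infty$, and so hold trivially.

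On the same event, $\widehat S(\widehat\beta)=-\lambda$ and $\widehat I_{\theta|\gamma}=\bar Y-\lambda$. With $u=\lambda/(\bar Y-\lambda)$, we obtain

$$\sqrt n\,(\widetilde\theta-\theta^*)=\sqrt n\,(\log\bar Y-1)+\sqrt n\,\{u-\log(1+u)\}=O_{\mathbb P}(1)+\frac{n^{1/4}}{2e^2}\{1+o_{\mathbb P}(1)\},$$

which diverges. $\square$
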